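# Assessing Omitted Variable Bias when Equal Selection Applies to Every Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diegert, Masten, and Poirier bound omitted variable bias using the ratio of selection on unobservables to selection on observables in the treatment equation. With endogenous controls, their bounds are infinite at the usual benchmark, where this ratio is at most one. I ask what happens if the benchmark holds no matter which regressor is called the treatment. The identified set for the whole coefficient vector is then convex, and it is bounded if and only if the smallest eigenvalue of the regressors' correlation matrix exceeds one half. No bound on endogeneity, on the outcome equation, or on the number of omitted variables is assumed. I derive the sharp bounds, the best possible eigenvalue condition for other values of the ratio, and a closed form breakdown point that can exceed 100%. With a single omitted variable, exact equal selection and sign information point identify every coefficient on the observed regressors.

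## 1 Introduction

Since Altonji, Elder, and Taber (2005), a regression result has commonly been called robust if it survives selection on unobservables as strong as selection on observables. This benchmark is known as *equal selection*. Diegert, Masten, and Poirier (2026a), henceforth DMP, make the comparison while letting the controls be correlated with the omitted variables. They regress the treatment on both sets of covariates. Their parameter $r_X$ is the standard deviation of the unobserved index divided by that of the observed index.

The restriction $r_X\le 1$ leaves the bias unbounded, however (DMP, Theorem 1). No result can pass the benchmark on this restriction alone. DMP recover finite bounds by adding a bound $\bar c$ on the correlation between the controls and the omitted variable, which they calibrate informally.

The usual case for equal selection is that the observed covariates resemble a random sample of the relevant ones. That argument makes no use of the fact that the variable being explained is the treatment. If it is persuasive for schooling, it is about as persuasive for parental schooling. This paper therefore asks: *what is identified if DMP's restriction holds whichever regressor is called the treatment?* The resulting analysis has three features.

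1. It uses only DMP's measure of selection. A bound on endogeneity is derived rather than assumed.
2. It bounds the coefficients on the controls along with the coefficient on the treatment.
3. Whether it is informative at equal selection is decided by one observable number.

### Overview of Results

Section 2 sets up the model. Section 3.1 shows that bounds of at most one on the selection ratios are convex restrictions on a single matrix. At equal selection they are linear.

Theorem 1 is the main result. Let $\lambda$ be the smallest eigenvalue of the regressors' correlation matrix. If $\lambda>1/2$, equal selection bounds every coefficient, and the sharp bounds solve a semidefinite program. If $\lambda<1/2$, it has no identifying power. Theorem 2 finds the best possible eigenvalue condition for other bounds on the ratios.

Theorem 3 gives closed forms when the controls are treated as one group. It also supplies a threshold for DMP's breakdown point $\bar r_X^{\rm bp}$. The new breakdown point exceeds one exactly when $(\bar r_X^{\rm bp})^2>(1+R_{X\sim W_1})/2$. Theorem 4 treats a single omitted variable. Section 4 revisits DMP's application, and the appendix contains all proofs.

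### Related Literature

The closest work is DMP. Their companion paper (Diegert, Masten, and Poirier 2026b) justifies the benchmark $r_X=1$ by random sampling of covariates. Masten and Poirier (2026) find a similar obstacle for the parameter of Oster (2019), whose sign change breakdown point cannot exceed one. Cinelli and Hazlett (2020) can obtain finite bounds at their own benchmark. They measure only the part of the omitted variable that is orthogonal to the controls, so endogeneity and the control coefficients remain unrestricted. Altonji, Conley, Elder, and Taber (2019) handle endogenous controls with a factor model. Chalak (2019) compares a confounder's effects on the outcome and on a proxy. Dalal, Horng, Feng, and Small (2026) relate collinearity to bias when the control is a noisy proxy. I know of no work that imposes selection ratio bounds on the controls themselves.

Letting each variable take a turn on the left-hand side is an old idea in measurement error models, where Klepper and Leamer (1984) also obtain a condition for boundedness. Several tools used below are standard:

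- the decomposition of a precision matrix with latent variables (Chandrasekaran, Parrilo, and Willsky 2012);
- rank reduction for semidefinite programs (Barvinok 1995, Pataki 1998);
- the equations in Lemma 2 and Theorem 4 and their variational solution, which arise in matrix scaling (Marshall and Olkin 1968), plank problems (Ball 2001), and risk parity (Bai, Scheinberg, and Tütüncü 2016).

### Notation Remarks

All variables have mean zero. $Y^{\perp Z}$ is the residual from projecting $Y$ on $Z$. $R_{X\sim W_1}$ is a multiple correlation and $R^2_{Y\sim X\bullet W_1}$ is a partial R-squared. The symbol $\succeq$ denotes the positive semidefinite order. For a block matrix $B$, I write $\operatorname{tr}_g B$ for the trace of the diagonal block $B_{gg}$.

## 2 The Baseline Model

The researcher knows the distribution of an outcome $Y$, a scalar treatment $X$, and controls $W_1$. Write $Z=(X,W_1)\in\mathbb R^d$. The omitted variables $W_2$ have an unknown finite dimension $d_2$.

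**Assumption A1.** $\operatorname{var}(Y,Z,W_2)$ exists and is nonsingular.

The long regression is
$$Y=\beta_{\rm long}X+\gamma_1'W_1+\gamma_2'W_2+Y^{\perp Z,W_2}.$$
The target is $\theta_{\rm long}=(\beta_{\rm long},\gamma_1)$. Section 4 of DMP gives causal interpretations of $\beta_{\rm long}$. Let $\theta_{\rm med}=(\beta_{\rm med},\gamma_{\rm med})$ be the coefficient from regressing $Y$ on $Z$, and let $s^2=\operatorname{var}(Y^{\perp Z})$. Covariates that should not be used for comparison, such as fixed effects, can be partialled out first.

Split the regressors into $G\ge2$ groups $Z_1,\dots,Z_G$ of sizes $n_1,\dots,n_G$, with $Z_1=X$. In the leading case each regressor is its own group. Larger groups are natural for sets of dummies or polynomial terms. Normalize $\operatorname{var}(Z_g)=I$ for each $g$, and define
$$\Sigma=\operatorname{var}(Z),\qquad Q=\Sigma^{-1},\qquad A=2\Sigma-I,\qquad v_g=\operatorname{tr}_gQ-n_g,\qquad V=\sum_g v_g .$$
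Let $\lambda$ be the smallest eigenvalue of $\Sigma$. In the leading case $\Sigma$ is the correlation matrix, and $1+v_g$ is the variance inflation factor of regressor $g$.

**Assumption A2.** The groups cannot be divided into two nonempty collections that are uncorrelated with each other.

This excludes only a knife-edge case, and it implies that every $v_g>0$. Assumptions A1 and A2 are maintained throughout.

## 3 Sensitivity Analysis

### 3.1 Measuring Selection for Every Regressor

Project $Z_g$ on the other groups and on $W_2$:
$$Z_g=O_g+U_g+\varepsilon_g .$$
Here $O_g$ is the index of the other observed regressors, $U_g$ is the index of the omitted variables, and $\varepsilon_g$ is the residual. Let
$$o_g=\operatorname{tr}[\operatorname{var}(\varepsilon_g)^{-1}\operatorname{var}(O_g)],\qquad u_g=\operatorname{tr}[\operatorname{var}(\varepsilon_g)^{-1}\operatorname{var}(U_g)],\qquad r_g=\sqrt{u_g/o_g}.$$
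For a single regressor the weight cancels, and $r_g$ is DMP's ratio with $Z_g$ as the treatment. In particular $r_1=r_X$. For a larger group, the weight makes $r_g$ invariant to linear recoding of the group.

**Assumption A3.** For known $\bar r_g>0$, we have $u_g\le \bar r_g^2\,o_g$ for all $g$.

I call the case $\bar r_1=\dots=\bar r_G=1$ equal selection. DMP impose only the inequality for $g=1$. Their restriction and A3 are both unfalsifiable, but A3 is substantively stronger. It implies that a control only weakly related to the other regressors cannot depend heavily on the omitted variables. This is the reasoning behind the calibration of $\bar c$ in section 3.5 of DMP, stated as an assumption.

Invertible linear transformations of $W_2$ change neither $\theta_{\rm long}$ nor any $r_g$. So we can write
$$W_2=M'Z+E,\qquad \operatorname{cov}(E,Z)=0,\qquad \operatorname{var}(E)=I .$$
Set $\xi=\operatorname{cov}(E,Y)$, $L=MM'$, and $P=Q+L$.

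**Lemma 1.** A pair $(M,\xi)$ is compatible with A1 and the distribution of $(Y,Z)$ if and only if $\|\xi\|<s$. Moreover, $\theta_{\rm long}=\theta_{\rm med}-M\xi$, $\gamma_2=\xi$, and
$$u_g=\operatorname{tr}[P_{gg}^{-1}(L+L\Sigma L)_{gg}]=\operatorname{tr}[P_{gg}^{-1}(P\Sigma P)_{gg}]-n_g, \tag{1}$$
$$o_g-u_g=v_g-\operatorname{tr}_g(AL). \tag{2}$$

Both $o_g$ and $u_g$ are nonlinear in $L$, but their difference is affine. With $\tau_g=\bar r_g^{-2}-1$, Assumption A3 says that $L$ belongs to
$$\mathcal L=\{L\succeq0:\ \operatorname{tr}_g(AL)+\tau_g\,u_g(L)\le v_g\ \text{ for all } g\}.$$
Let $\mathcal K=\{\delta:\delta\delta'\preceq L\text{ for some }L\in\mathcal L\}$. Let $\Theta_I$ be the identified set for $\theta_{\rm long}$ under A1–A3.

**Proposition 1.** We have $\Theta_I=\theta_{\rm med}+\bigcup_{0\le t<s}t\mathcal K$. For $a\in\mathbb R^d$, the infimum and supremum of $a'\theta$ over $\Theta_I$ are
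$$a'\theta_{\rm med}\mp s\,h(a),\qquad h(a)^2=\sup_{L\in\mathcal L}a'La .$$
If every $\bar r_g\le1$, then $\Theta_I$ is convex and $h(a)^2$ is the value of a semidefinite program.

One can also impose a bound $\bar r_Y$ on DMP's outcome ratio $r_Y=\operatorname{sd}(\gamma_2'W_2)/\operatorname{sd}(\gamma_1'W_1)$. By Lemma 1, $(\beta,\gamma)=\theta_{\rm med}-\delta$ then remains in the identified set exactly when, for some $t\in[0,s)$,
$$\delta\in t\mathcal K\qquad\text{and}\qquad t^2+\delta'\Sigma\delta\le\bar r_Y^2\operatorname{var}(\gamma'W_1).$$

### 3.2 Identification Under Equal Selection

For $y\in\mathbb R^G$, let $H_y$ be the matrix with diagonal blocks $y_gI$ and off-diagonal blocks $(y_g+y_h)\Sigma_{gh}$.

**Theorem 1.** Impose A3 with every $\bar r_g=1$.

1. If $\lambda>1/2$, then $\Theta_I$ is contained in the ellipsoid
$$\{\theta:\ (\theta-\theta_{\rm med})'(2\Sigma-I)(\theta-\theta_{\rm med})<s^2V\}. \tag{3}$$
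The sharp bounds on $a'\theta_{\rm long}$ are $a'\theta_{\rm med}\pm s\,h(a)$, where
$$h(a)^2=\inf_{y:\,H_y\succ0}\ \Big(\sum_g y_gv_g\Big)\,a'H_y^{-1}a . \tag{4}$$
These bounds are unchanged if $d_2$ is required to satisfy $d_2(d_2+1)/2\le G$.
2. If $\lambda\le1/2$, then $\Theta_I$ is unbounded, even when $W_2$ is known to be scalar. If $\lambda<1/2$ and $d_2$ is unrestricted, then $\Theta_I=\mathbb R^d$.
3. If the restriction is dropped for any one group, the identified set is $\mathbb R^d$, whatever the value of $\lambda$.

To see where one half comes from, take scalar groups. Unbounded bias requires an omitted variable that is almost equal to some index $m'Z$. The $g$th selection equation is then approximately
$$m_gZ_g=W_2-\sum_{h\ne g}m_hZ_h .$$
So $r_g\le1$ says that deleting the $g$th term from $m'Z$ does not lower its variance. Adding these inequalities over $g$ gives $2m'\Sigma m\le\|m\|^2$. This is impossible when $\lambda>1/2$.

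The ellipsoid gives a bound that needs no optimization:
$$|\beta_{\rm long}-\beta_{\rm med}|<s\sqrt{V\,[(2\Sigma-I)^{-1}]_{11}} .$$
It also needs less than A3. Suppose equal selection holds only on average, in the sense that $\sum_gu_g\le\sum_go_g$. By (2), this says $\operatorname{tr}(AL)\le V$. When $\lambda>1/2$, the ellipsoid (3) is exactly the identified set under this weaker assumption.

Equal selection also limits endogeneity. Let $c$ be the largest correlation between a linear combination of $W_2$ and a linear combination of $Z$. Let $c_*$ be its supremum under equal selection.

**Corollary 1.** If $\lambda>1/2$, then
$$V\ \le\ \frac{c_*^2}{1-c_*^2}\ \le\ \frac{\lambda}{2\lambda-1}\,V .$$

For scalar $W_2$ we have $R_{W_2\sim W_1}\le c$, so the upper bound yields a valid value of DMP's $\bar c$.

### 3.3 Moving Away from Equal Selection

Now give all groups a common bound $\bar r$. Define the *critical ratio*
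$$r_*=\sup\{\bar r>0:\Theta_I\text{ is bounded}\}.$$

**Theorem 2.** The sign of $r_*-1$ equals the sign of $\lambda-1/2$, and
$$\frac{G\lambda}{1+(G-2)\max\{\lambda,1-\lambda\}}\ \le\ r_*^2\ \le\ \frac{G}{G-1}. \tag{5}$$
For every $G\ge2$ and $\lambda\in(0,1)$, equicorrelated scalar regressors attain the lower bound.

Thus the lower bound is the best possible one that depends only on $\lambda$ and $G$. It implies that, for $\bar r\le1$, all coefficients are bounded whenever $\lambda>\bar r^2/(1+\bar r^2)$. The upper bound is approached as $\lambda\to1$. It shows that with many groups, equal selection is essentially the weakest common restriction that can bound the coefficients.

### 3.4 Closed Form Bounds with Two Groups

Take $Z_1=X$ and $Z_2=W_1$. This adds one reverse regression to DMP's analysis and keeps its invariance to linear transformations of $W_1$. Write $R=R_{X\sim W_1}$, so that $\lambda=1-R$.

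**Theorem 3.** Let $G=2$ and $\bar r_1=\bar r_2=\bar r$. If $\bar r^2<2(1-R)$, the identified set for $\beta_{\rm long}$ is the open interval with endpoints
$$\beta_{\rm med}\pm\sqrt{\frac{\operatorname{var}(Y^{\perp X,W_1})}{\operatorname{var}(X^{\perp W_1})}\,\kappa}\,,$$
where $\kappa$ is the unique positive root of the quadratic equation
$$(1-R)\,\kappa\,(1+R+2\kappa)=\bar r^2(R+\kappa)^2. \tag{6}$$
If $\bar r^2>2(1-R)$, the identified set is $\mathbb R$.

At equal selection with $R<1/2$, this compares with DMP's bounds as follows.

| Assumptions | $\kappa$ |
|---|---|
| $r_X\le1$ and exogenous controls (DMP, Theorem 3) | $R^2/(1-2R^2)$ |
| $r_X\le1$ and $r_2\le1$ | $R^2/(1-2R)$ |
| $r_X\le1$ alone (DMP, Theorem 1) | $\infty$ |

With one control, the worst case in the middle row is simple. The omitted variable has correlation $R$ with the treatment and $-R$ with the control, taking $\operatorname{corr}(X,W_1)=R$.

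#### Breakdown Analysis

Suppose $\beta_{\rm med}\neq0$. Let $\bar r^{\rm bp}_{\rm all}$ be the supremum of the $\bar r$ for which the identified set in Theorem 3 contains only values with the sign of $\beta_{\rm med}$. Write $\rho^2=R^2_{Y\sim X\bullet W_1}$ and $\kappa_0=\rho^2/(1-\rho^2)$. By DMP's Corollary 1, their own breakdown point satisfies
$$(\bar r_X^{\rm bp})^{-2}=1+\frac{R^2}{(1-R^2)\rho^2}.$$

**Corollary 2.** We have
$$(\bar r^{\rm bp}_{\rm all})^2=(1-R)\min\Big\{2,\ \frac{\kappa_0(1+R+2\kappa_0)}{(R+\kappa_0)^2}\Big\}.$$
Moreover,
$$\bar r^{\rm bp}_{\rm all}>1\iff|\rho|>\frac{R}{1-R}\iff(\bar r_X^{\rm bp})^2>\frac{1+R}{2}.$$

DMP's breakdown point is always below 100%, which leaves open how large is large enough. Corollary 2 gives a threshold that starts at 70.7% and rises with $R$.

### 3.5 A Single Omitted Variable

Suppose now that $W_2$ is scalar, as in DMP's Theorems 2–4, and that each regressor is its own group. Then $M$ is a vector $m=(m_1,m_W)$. The sign of $m_g$ is the sign of the coefficient on $W_2$ in the $g$th selection equation. Letting the controls be endogenous adds one unknown per control. Exact equal selection for the controls adds one equation per control.

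**Theorem 4.** Suppose $d_2=1$, $G=d$, and $\lambda>1/2$.

1. For each $e\in\{-1,1\}^d$, exactly one vector $m(e)$ has signs $e$ and satisfies $r_g=1$ for all $g$. It minimizes the strictly convex function $\frac12m'Am-\sum_gv_g\log|m_g|$ over the orthant with signs $e$.
2. Suppose that $r_Y=1$, that $r_g=1$ for all $g$, and that $\gamma_{\rm med}\ne0$. If $e$ and the sign of $\gamma_2$ are known, then $\theta_{\rm long}$ is point identified. It equals $\theta_{\rm med}-\xi\,m(e)$, where $\xi$ is the unique root, with the sign of $\gamma_2$, of
$$(1+v_1)\xi^2+2\xi\operatorname{cov}\big(\gamma_{\rm med}'W_1,\ m_W(e)'W_1\big)=\operatorname{var}(\gamma_{\rm med}'W_1). \tag{7}$$
3. If we assume only that $r_g\le1$ for all $g$, the sharp bounds on $a'\theta_{\rm long}$ are $a'\theta_{\rm med}\pm s\max_ea'm(e)$. Computing these bounds for $\beta_{\rm long}$, to an accuracy that is inverse polynomial in $d$, is NP-hard.

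Part 2 is an analog of Oster's bias-adjusted coefficient. It allows endogenous controls and needs no guess about the long R-squared. Part 3 shows that assuming a single omitted variable turns a convex problem into an NP-hard one.

#### Practical Recommendations for Applied Researchers

The grouping is part of the assumption and should be chosen on substantive grounds. Given a grouping, report $\lambda$. If it exceeds one half, report the bounds (3) or (4). Otherwise, use Proposition 1 with $\bar r<1$. Corollary 2 needs only the two R-squareds that determine DMP's breakdown point.

## 4 Empirical Illustration

DMP study the effect of frontier experience on modern culture, using data from Bazzi, Fiszbein, and Gebresilasse (2020). I use only the estimates printed in DMP and ignore sampling error.

In their Table 3, regressing average temperature on the other nine calibration covariates gives an R-squared of 0.893. So $\lambda\le0.107$ when each regressor is its own group. By Theorem 1, equal selection for each regressor separately has no identifying power in this application.

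Now treat the ten geographic and climate controls as one group. DMP's Table 1 reports breakdown points below 6% for the three survey outcomes. By Corollary 2, these findings fail at equal selection for any value of $R$. The property tax finding, at 72.6%, passes only if $R$ is below about 0.05. The Republican vote share finding, at 80.4%, passes if $R$ is below about 0.29. Two similar breakdown points can therefore require very different degrees of covariate balance.

## 5 Conclusion

Equal selection for the treatment alone does not bound omitted variable bias when the controls are endogenous. Equal selection for every regressor bounds all coefficients exactly when $\lambda>1/2$. The extra assumption is substantive, and it does not help when the groups are strongly collinear. All results here concern population quantities. Inference, especially for $\lambda$ near one half, is left open.

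## A Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** Assumption A1 holds if and only if $\operatorname{var}(Y^{\perp Z},E)$ is nonsingular, which means $\|\xi\|<s$. Any such $(M,\xi)$ is attained by setting
$$E=\xi Y^{\perp Z}/s^2+(I-\xi\xi'/s^2)^{1/2}\tilde E,$$
where $\tilde E$ is standard normal and independent of $(Y,Z)$. The projection of $Y$ on $(Z,W_2)$ is
$$\theta_{\rm med}'Z+\xi'E=(\theta_{\rm med}-M\xi)'Z+\xi'W_2,$$
which gives $\theta_{\rm long}$ and $\gamma_2$.

Next,
$$\operatorname{var}(Z,W_2)^{-1}=\begin{pmatrix}P&-M\\-M'&I\end{pmatrix}.$$
Reading the regression of $Z_g$ from this matrix gives
$$\operatorname{var}(\varepsilon_g)=P_{gg}^{-1},\qquad U_g=P_{gg}^{-1}(MW_2)_g,\qquad O_g=-P_{gg}^{-1}\sum_{h\ne g}P_{gh}Z_h. \tag{8}$$
Since $\operatorname{var}(MW_2)=L+L\Sigma L=P\Sigma P-P$, equation (1) follows.

Finally, $O_g=(Z_g-\varepsilon_g)-U_g$, and $\varepsilon_g$ is uncorrelated with $U_g$. Hence
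$$\operatorname{var}(O_g)-\operatorname{var}(U_g)=I-P_{gg}^{-1}-\operatorname{cov}(U_g,Z_g)-\operatorname{cov}(Z_g,U_g),$$
where $\operatorname{cov}(U_g,Z_g)=P_{gg}^{-1}(L\Sigma)_{gg}$. Multiplying by $P_{gg}$ and taking traces gives $o_g-u_g=\operatorname{tr}_gP-n_g-2\operatorname{tr}_g(\Sigma L)$. This is (2). ∎

**Proof of Proposition 1.** The set $\{M\xi:\|\xi\|\le t\}$ is compact and convex, with support function $t\|M'a\|$. It therefore equals $\{\delta:\delta\delta'\preceq t^2L\}$. Every $L\succeq0$ can be written as $MM'$, and $\mathcal K=-\mathcal K$. So Lemma 1 gives the formulas for $\Theta_I$ and $h$.

Let $P_{\cdot g}$ be the $g$th block column of $P$. By (1) and a Schur complement, $u_g+n_g$ is the smallest value of $\operatorname{tr}T$ such that
$$\begin{pmatrix}T&\Sigma^{1/2}P_{\cdot g}\\ P_{\cdot g}'\Sigma^{1/2}&P_{gg}\end{pmatrix}\succeq0 .$$
When all $\tau_g\ge0$, this describes $\mathcal L$ by linear matrix inequalities. The condition $\delta\delta'\preceq L$ is jointly convex in $(\delta,L)$. So $\mathcal K$ is convex, and it contains zero. Thus $\Theta_I$ is an increasing union of convex sets. ∎

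**Proof of Theorem 1.** Here $\mathcal L=\{L\succeq0:\operatorname{tr}_g(AL)\le v_g\text{ for all }g\}$. Let $D_y$ be block diagonal with blocks $y_gI$. Then
$$H_y=\tfrac12(D_yA+AD_y),\qquad \sum_gy_g\operatorname{tr}_g(AL)=\operatorname{tr}(H_yL).$$

*Part 1.* We have $A\succ0$. Summing the constraints gives $\operatorname{tr}(AL)\le V$, so $\mathcal L$ is compact. If $\delta\delta'\preceq t^2L$ with $t<s$, then $\delta'A\delta\le t^2V<s^2V$. This proves (3). Conversely, if $\delta'A\delta<s^2V$, then $L=\delta\delta'/t^2$ satisfies $\operatorname{tr}(AL)\le V$ for some $t<s$. This proves the claim in the text about equal selection on average.

If $H_y\succ0$, then every $y_g>0$ and $aa'\preceq(a'H_y^{-1}a)H_y$. So $a'La\le(a'H_y^{-1}a)\sum_gy_gv_g$ for all $L\in\mathcal L$.

For the reverse inequality, I use the duality theorem for semidefinite programs: a strictly feasible program with finite value has a dual optimum with the same value (Vandenberghe and Boyd 1996). A small multiple of $I$ is strictly feasible. So there is $y^*\ge0$ with $H_{y^*}\succeq aa'$ and $\sum_gy_g^*v_g=h(a)^2$. Add $\epsilon>0$ to each coordinate of $y^*$ to obtain $y$. Then $H_y=H_{y^*}+\epsilon A\succ aa'$, so $a'H_y^{-1}a<1$. Letting $\epsilon\to0$ proves (4).

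The maximum of $a'La$ is attained at an extreme point $L=MM'$ of $\mathcal L$, where $M$ has full column rank $k$. Suppose $k(k+1)/2>G$. Then some symmetric $S\ne0$ satisfies $\operatorname{tr}_g(AMSM')=0$ for all $g$. Both matrices $M(I\pm\epsilon S)M'$ lie in $\mathcal L$ for small $\epsilon$, which contradicts extremality.

*Parts 2 and 3.* Let $m$ be an eigenvector of $\Sigma$ for $\lambda$. If $\lambda\le1/2$, then $\operatorname{tr}_g(Amm')=(2\lambda-1)\|m_g\|^2\le0$. So $tmm'\in\mathcal L$ for every $t>0$, and a scalar $W_2$ can generate unbounded bias.

Now suppose that $\lambda<1/2$, or that one group is unrestricted. I claim that some $L_0\succeq0$ satisfies
$$\operatorname{tr}_g(AL_0)<0\quad\text{for every restricted }g. \tag{9}$$
If not, separate the convex cone of vectors $(\operatorname{tr}_g(AL))_g$, for $L\succeq0$, from the open negative orthant. This gives a nonzero $y\ge0$, set to zero on an unrestricted group, with $H_y\succeq0$.

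If $y_g=0$, the $g$th diagonal block of $H_y$ vanishes, and so its whole block row vanishes. That is, $y_h\Sigma_{gh}=0$ for all $h\ne g$. By A2, $y$ therefore has no zero coordinates. This is a contradiction if some group is unrestricted. If $\lambda<1/2$, it gives the contradiction $m'H_ym=(2\lambda-1)m'D_ym<0$.

Given (9), for any $L\succeq0$ the matrix $L+tL_0$ is feasible for large $t$. Hence $\mathcal K=\mathbb R^d$. ∎

The next lemma is used for Corollary 1 and Theorem 2.

**Lemma 2.** Suppose $\lambda>1/2$. Let $w_1,\dots,w_G>0$ have sum $w$. Then some $m\in\mathbb R^d$ satisfies $m_g'(Am)_g=w_g$ for all $g$, and $m'\Sigma m\ge w$.

*Proof.* Maximize $\sum_gw_g\log(\|m_g\|^2/w_g)$ over the compact set $m'Am\le w$. Blocks of norm $\sqrt{w_g}$ with independent random signs give $\mathbb E[m'Am]=w$, because $A_{gg}=I$. So the maximum is nonnegative.

At a maximizer the constraint binds, and $w_gm_g/\|m_g\|^2=\mu(Am)_g$ for a multiplier $\mu$. Multiplying by $m_g'$ and summing shows that $\mu=1$, so $m_g'(Am)_g=w_g$. By Jensen's inequality, the maximum is at most $w\log(\|m\|^2/w)$. Hence $\|m\|^2\ge w$, and $m'\Sigma m=(m'Am+\|m\|^2)/2\ge w$. ∎

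**Proof of Corollary 1.** The quantity $c^2/(1-c^2)$ is the largest eigenvalue of $M'\Sigma M$. It is therefore at most $\operatorname{tr}(\Sigma L)$. Since $\Sigma\preceq\frac{\lambda}{2\lambda-1}A$ and $\operatorname{tr}(AL)\le V$, the upper bound follows. For the lower bound, take $M=m$ from Lemma 2 with $w_g=v_g$. ∎

## B Proof for Section 3.3

**Proof of Theorem 2.** Write $\tau=\bar r^{-2}-1$. By Proposition 1, $\Theta_I$ is bounded exactly when $\mathcal L$ is. Also, $\mathcal L$ grows with $\bar r$.

Let $M_g$ be the $g$th block row of $M$, and let $B_g=M_g'P_{gg}^{-1}M_g$. Equation (1) gives $u_g=\operatorname{tr}[B_g(I+M'\Sigma M)]$. Since $P_{gg}\succeq M_gM_g'$, we have $B_g\preceq I$ and $\operatorname{tr}B_g\le n_g$. Therefore
$$u_g(L)\le n_g+\operatorname{tr}(\Sigma L). \tag{10}$$
If $M=\sqrt t\,m$ with $m_g\ne0$, then $B_g\to1$ as $t\to\infty$. Therefore
$$u_g(tmm')/t\to m'\Sigma m. \tag{11}$$

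*Step 1: the upper bound.* If $\lambda\le1/2$, then $r_*\le1$ by Theorem 1. If $\lambda>1/2$, take $m$ from Lemma 2 with all $w_g=1$. By (11),
$$[\operatorname{tr}_g(tAmm')+\tau u_g(tmm')]/t\to1+\tau\,m'\Sigma m .$$
The limit is negative when $\tau<-1/G$, that is, when $\bar r^2>G/(G-1)$. In that case $tmm'\in\mathcal L$ for all large $t$.

*Step 2: the lower bound when $\lambda>1/2$.* Take $\tau\le0$. Summing the constraints and using (10) gives
$$\operatorname{tr}\big[\big((2+G\tau)\Sigma-I\big)L\big]\le V-\tau d .$$
So $\mathcal L$ is bounded if $(2+G\tau)\lambda>1$. This condition is $\bar r^2<G\lambda/(1+(G-2)\lambda)$.

*Step 3: the lower bound when $\lambda\le1/2$.* The lower bound in (5) corresponds to
$$\tau_0=\frac{(1-2\lambda)(G-1)}{G\lambda}\ge0 .$$
Let $\Gamma=(\Sigma-\lambda I)/(1-\lambda)$. Then $\Gamma\succeq0$ and $\Gamma_{gg}=I$, so each block of $\Gamma$ has operator norm at most one. By (1) and $\Sigma\succeq\lambda I$,
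$$u_g+n_g\ge\lambda\operatorname{tr}P_{gg}+\lambda\sum_{h\ne g}\|P_{hg}P_{gg}^{-1/2}\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Expanding $\|P_{hg}P_{gg}^{-1/2}+\Gamma_{hg}P_{gg}^{1/2}/(G-1)\|_F^2\ge0$ gives
$$\|P_{hg}P_{gg}^{-1/2}\|_F^2\ge-\frac{2\operatorname{tr}(\Gamma_{gh}P_{hg})}{G-1}-\frac{\operatorname{tr}P_{gg}}{(G-1)^2}.$$
Summing over $g$ and $h\ne g$,
$$d+\sum_gu_g\ge\frac{\lambda}{G-1}\big(G\operatorname{tr}P-2\operatorname{tr}(\Gamma P)\big).$$
Since $\operatorname{tr}(AQ)=d-V$, the constraints sum to $\operatorname{tr}(AP)+\tau\sum_gu_g\le d$. Substitute $A=(2\lambda-1)I+2(1-\lambda)\Gamma$. For $\tau\ge0$ this yields
$$\frac{G\lambda}{G-1}(\tau-\tau_0)\operatorname{tr}P+2\Big(1-\lambda-\frac{\tau\lambda}{G-1}\Big)\operatorname{tr}(\Gamma P)\le(1+\tau)d .$$
We have $\tau_0\lambda/(G-1)=(1-2\lambda)/G<1-\lambda$. So both coefficients are positive for $\tau$ slightly above $\tau_0$. Since $\operatorname{tr}(\Gamma P)\ge0$, the set $\mathcal L$ is bounded for these $\tau$. By monotonicity it is bounded for all $\tau>\tau_0$.

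*Step 4: the sign of $r_*-1$.* The lower bound in (5) exceeds one if $\lambda>1/2$. It equals one if $\lambda=1/2$, where Step 1 gives $r_*\le1$. If $\lambda<1/2$, then (9) and (10) show that, for small $\tau>0$, we have $tL_0\in\mathcal L$ for all large $t$. So $r_*<1$.

*Step 5: attainment.* Let $\iota$ be the vector of ones.

For $\lambda>1/2$, give the regressors the common correlation $-(1-\lambda)/(G-1)$, and take $L=t\iota\iota'$. Then $\operatorname{tr}_g(AL)=t(2\lambda-1)$ and $u_g/t\to G\lambda$. So $\mathcal L$ is unbounded when $(2+G\tau)\lambda<1$.

For $\lambda\le1/2$, give the regressors the common correlation $1-\lambda$, and take $L=t(I-\iota\iota'/G)$. Then $\Sigma L=\lambda L$. So $\operatorname{tr}_g(AL)=t(2\lambda-1)(G-1)/G$, and (1) gives $u_g/t\to\lambda$. Hence $\mathcal L$ is unbounded when $\tau<\tau_0$. ∎

## C Proofs for Section 3.4

**Proof of Theorem 3.** Let $\sigma=\operatorname{cov}(W_1,X)$, so $\|\sigma\|=R$. Let $q=1/(1-R^2)$ and $k=\bar r^2-1$. Then $v_1=v_2=q-1$. Write
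$$L=\begin{pmatrix}\ell&-b'\\-b&C\end{pmatrix},\qquad P=\begin{pmatrix}q+\ell&-p'\\-p&N\end{pmatrix},$$
where $p=q\sigma+b$ and $N=I+q\sigma\sigma'+C$. By (8), $o_1=\|p\|^2/(q+\ell)$ and $o_2=p'N^{-1}p$. By (2), the restrictions $u_g-o_g\le k\,o_g$ are
$$\ell-2\sigma'b-(q-1)\le k\|p\|^2/(q+\ell), \tag{12}$$
$$\operatorname{tr}C-2\sigma'b-(q-1)\le k\,p'N^{-1}p. \tag{13}$$
By Proposition 1, it suffices to find the largest feasible $\ell$.

For $b=\ell\sigma/R$ and $C=\ell\sigma\sigma'/R^2$, both restrictions become
$$\ell(1-2R)-(q-1)\le k(qR+\ell)^2/(q+\ell). \tag{14}$$
This says that the left side of (6) is at most the right side, with $\ell/q$ in place of $\kappa$. If $\bar r^2>2(1-R)$, it holds for all large $\ell$, and the identified set is $\mathbb R$.

Now let $\bar r^2<2(1-R)$. Then (14) holds for $\ell\ge0$ exactly when $\ell\le q\kappa$. It remains to show that every feasible $L$ with $\ell>0$ has $\ell\le q\kappa$.

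*Case 1: $\|b\|\le\ell$.* Multiply (12) by $q+\ell$ and add $\|p\|^2$ to both sides. This gives
$$\ell+\ell^2-2\ell\sigma'b+\|b\|^2\le\bar r^2\|p\|^2.$$
Hence $F(\|b\|)\le\bar r^2$, where
$$F(t)=\frac{\ell+\ell^2-2R\ell t+t^2}{(qR+t)^2}.$$
The derivative of $F$ has the sign of $Rt-\ell$. So $F(\ell)\le F(\|b\|)\le\bar r^2$, and $F(\ell)\le\bar r^2$ is (14).

*Case 2: $\|b\|>\ell$ and $k\le0$.* Since $L\succeq0$, the number $\ell_2=\operatorname{tr}C$ satisfies $\ell_2\ge\|b\|^2/\ell>\|b\|$. Also $N\preceq(q+\ell_2)I$. So (13) implies (12) with $\ell_2$ in place of $\ell$. The argument of Case 1 then gives $\ell<\ell_2\le q\kappa$.

*Case 3: $\|b\|>\ell$ and $0<k<1-2R$.* Replacing $C$ by the smaller matrix $bb'/\ell$ preserves (13). Put
$$\alpha=\sqrt\ell,\qquad \nu=\|b\|/\alpha>\alpha,\qquad x=\sigma'b/\alpha\le R\nu .$$
Then $N=I+\Phi\Phi'$ and $p=\Phi w$, where $\Phi=(\sqrt q\,\sigma,\ b/\alpha)$ and $w=(\sqrt q,\alpha)'$. Hence
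$$p'N^{-1}p=\|w\|^2-w'(I+\Phi'\Phi)^{-1}w=q-1+\ell-\frac{(\alpha-x)^2}{D},\qquad D=1+\nu^2-x^2 .$$
So (13) reads $\psi(\nu,x)\le q-1+k(q-1+\ell)$, where
$$\psi(\nu,x)=\nu^2-2\alpha x+k(\alpha-x)^2/D .$$
Inequality (14) is the same statement at $(\nu,x)=(\alpha,R\alpha)$. It therefore suffices to prove $\psi(\nu,x)\ge\psi(\alpha,R\alpha)$.

Let $\eta=(1-R)\alpha/(1+(1-R^2)\ell)$. Apply $(\alpha-x)^2/D\ge2\eta(\alpha-x)-\eta^2D$, and then $x^2\ge2R\alpha x-R^2\ell$. Both are equalities at $(\alpha,R\alpha)$. They give
$$\psi(\nu,x)-\psi(\alpha,R\alpha)\ge(1-k\eta^2)(\nu^2-\alpha^2)-2B(x-R\alpha),$$
where $B=\alpha+k\eta(1-\eta R\alpha)$. We have $\eta\le\min\{\alpha,1/2\}$ and $\eta R\alpha<1$. Thus $1-k\eta^2\ge3/4$, and
$$0<BR\le(1+k)R\alpha\le2R(1-R)\alpha\le\alpha/2 .$$
Using $x\le R\nu$, the difference is at least $(\nu-\alpha)\big[\tfrac34(\nu+\alpha)-\alpha\big]\ge0$. ∎

**Proof of Corollary 2.** We have $\beta_{\rm med}^2\operatorname{var}(X^{\perp W_1})/s^2=\kappa_0$. For $\bar r^2<2(1-R)$, the sign is therefore preserved exactly when $\kappa\le\kappa_0$. This holds exactly when the left side of (6) is at least the right side at $\kappa_0$. For $\bar r^2>2(1-R)$ the sign is not preserved. This gives the formula.

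At $\bar r=1$, the left side of (6) minus the right side equals $(1+\kappa)[(1-2R)\kappa-R^2]$. So $\bar r_{\rm all}^{\rm bp}>1$ if and only if $(1-2R)\kappa_0>R^2$. This rearranges to $\rho^2>R^2/(1-R)^2$. Substituting into the formula for $\bar r_X^{\rm bp}$ gives the last equivalence. ∎

## D Proof for Section 3.5

**Proof of Theorem 4.**

*Part 1.* By (2), $r_g=1$ is equivalent to $m_g(Am)_g=v_g$. These are the first order conditions of the stated function. On each open orthant, that function is strictly convex and diverges at the boundary and at infinity. So it has exactly one critical point there.

*Part 2.* By Lemma 1, $r_Y=1$ says
$$\xi^2(1+m'\Sigma m)=\operatorname{var}\big((\gamma_{\rm med}-\xi m_W)'W_1\big).$$
Since $m'\Sigma m-\operatorname{var}(m_W'W_1)=m_1(Am)_1=v_1$, this is (7). The product of the two roots is negative, so there is one root of each sign.

*Part 3, the bounds.* The feasible set $\mathcal M=\{m:m_g(Am)_g\le v_g\text{ for all }g\}$ is compact and symmetric. By Lemma 1, the sharp bounds are $a'\theta_{\rm med}\pm s\max_{\mathcal M}a'm$. The maximum is attained at some $m\in\mathcal M$ that is an extreme point of the convex hull of $\mathcal M$.

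Suppose fewer than $d$ constraints bind at $m$. Choose $z\ne0$ with $z_g(Am)_g+m_g(Az)_g=0$ for each binding $g$. For these $g$,
$$z_g(Az)_g=-v_gz_g^2/m_g^2\le0 .$$
So $m\pm\epsilon z\in\mathcal M$ for small $\epsilon$, which is a contradiction. Thus all constraints bind, and $m=m(e)$ for some $e$.

*Part 3, hardness.* Finding the size of a maximum cut in a 3-regular graph is NP-hard (Berman and Karpinski 1999). Take such a graph with $n$ vertices. Let $\epsilon=1/(Kn)$, where $K$ is a large absolute integer. All constants in the $O(\cdot)$ terms below are absolute.

Use one control for each vertex $i$, and two controls $f^+$ and $f^-$ for each edge $f=(i,j)$. Let $\Sigma=I+\Delta$, where the nonzero entries of the symmetric matrix $\Delta$ are
$$\Delta_{f^\pm,i}=\pm\epsilon,\qquad \Delta_{f^\pm,j}=\mp\epsilon,\qquad \Delta_{X,f^\pm}=-\epsilon^3 .$$
Set $s=1$ and $\theta_{\rm med}=0$. Assumption A2 holds. The absolute row sums of $\Delta$ are at most $6\epsilon$, so $\lambda>1/2$. Since $v_g=(\Delta Q\Delta)_{gg}$,
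$$\sqrt{v_i}=\sqrt6\,\epsilon+O(\epsilon^2),\qquad \sqrt{v_{f^\pm}}=\sqrt2\,\epsilon+O(\epsilon^2),\qquad \sqrt{v_X}=O(\epsilon).$$

Let $m=m(e)$ and $t=\Delta m$. The equations in part 1 become
$$m_g=-t_g+e_g\sqrt{v_g+t_g^2}. \tag{15}$$
Hence $\|m\|_\infty\le12\epsilon\|m\|_\infty+O(\epsilon)$. It follows that $\|m\|_\infty=O(\epsilon)$, $\|t\|_\infty=O(\epsilon^2)$, and $m_i=\sqrt6\,\epsilon\,e_i+O(\epsilon^2)$. Because $t_{f^\pm}=\pm\epsilon(m_i-m_j)-\epsilon^3m_X$,
$$t_{f^+}+t_{f^-}=O(\epsilon^4),\qquad t_{f^\pm}^2=6\epsilon^4(e_i-e_j)^2+O(\epsilon^5).$$

Let $S(e)=\sum_f(m_{f^+}+m_{f^-})$, and let $\operatorname{cut}(e)$ count the edges with $e_i\ne e_j$. Expanding the square root in (15) gives
$$S(e)\le\sum_f\big(\sqrt{v_{f^+}}+\sqrt{v_{f^-}}\big)+12\sqrt2\,\epsilon^3\operatorname{cut}(e)+O(n\epsilon^4),$$
with equality when all $e_{f^\pm}=1$. For large $K$, the error term is at most $\epsilon^3$ in absolute value.

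Finally, the maximum of $m_X$ has $e_X=1$. In that case (15) gives
$$m_X=\epsilon^3S+\sqrt{v_X+\epsilon^6S^2}.$$
This is increasing in $S$, with slope at least $\epsilon^3$ for $S\ge0$. So knowing the upper bound $\max_em_X(e)$ to within $\epsilon^6$ determines $\max_{e:e_X=1}S(e)$ to within $\epsilon^3$. That determines the size of the maximum cut. ∎
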